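\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\de}{\mathrm{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\expit}{\mathrm{expit}}

\title{Propensity score matching for estimating a marginal hazard ratio without strict overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propensity score matching is often preferred to weighting when some propensity scores are close to zero or one. However, the limit theorems for the matching estimator of the marginal hazard ratio exclude such scores. For matching with replacement on the estimated score with a fixed number of matches, we find the exact rate of convergence at every degree of overlap. The estimator is root-$n$ normal if the inverse propensity scores are integrable and, for nondegenerate outcomes, only then. At the boundary of this condition it is normal after studentization. Beyond the boundary, under regularly varying tails, it has an explicit non-normal limit whose tails are lighter than Gaussian.
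\end{abstract}

\section{Introduction}

The marginal hazard ratio is a standard summary of the effect of a treatment on a time-to-event outcome. In observational studies it is often estimated by propensity score matching (PSM): each unit is matched with replacement to its $M$ nearest neighbors in the other arm, and a Cox model is fitted to the matched data. \citet{wang} give the large sample distribution of this estimator. Their main result, Theorem 2, states that it is root-$n$ normal when the score is estimated. It assumes bounded covariates and \emph{strict overlap}, meaning that the propensity score is bounded away from zero and one.

Strict overlap is restrictive. It fails for a logistic model with normal covariates, and it fails in all three confounded simulation designs of \citet{wang}. It also excludes the situation in which they recommend matching over inverse probability weighting (IPW), namely the presence of extreme scores. For weighting, that situation is well understood. \citet{khan} show that the efficiency bound can be infinite and the rate slower than root-$n$. \citet{ma} show that the IPW estimator of a mean has a stable limit with infinite variance when the scores have a sufficiently heavy regularly varying tail.

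Less is known for matching. The limit theorems for matching on an estimated score of \citet{ai16}, of \citet{he} for diverging $M$, and of \citet{galvao} for quantiles all assume strict overlap and bounded covariates. The closest work without strict overlap concerns matching on observed covariates. \citet{sharpnack} proves consistency, and \citet{viel} obtains rates of convergence on unbounded supports with treatment probabilities that may approach zero. \citet{armstrong} give sufficient conditions for the validity of bias-aware intervals based on matching, and point out that under limited overlap a few units can keep a large share of the weight in large samples. We are not aware of a necessary and sufficient overlap condition for root-$n$ normality of PSM, or of its limit distribution when that condition fails, even for uncensored outcomes.

This article provides both. We drop strict overlap and replace bounded covariates by a second moment. We first determine the rate of the PSM estimator with no condition on the tails of the score. Secondly, we prove the normal limit of \citet{wang} under the condition $E[1/\{e(X)(1-e(X))\}]<\infty$, and show that this condition is necessary. Thirdly, we describe the estimator when the condition fails. At the boundary it remains normal, at a slower rate and with a simple standard error. Beyond the boundary, under regular variation, it converges to a random series over the matching cells of a Poisson process. This limit has mean zero and lighter than Gaussian tails, which supports the stability of matching that \citet{wang} observed numerically.

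Our proofs use the decomposition of the matching estimator and the local models of \citet{ai06,ai16}. The usual passage from local models to the estimated parameter, due to \citet{andreou}, requires rounding the estimate to a grid. We give a direct argument, so that the theorems apply to the estimator as it is computed. The main new ingredients are upper and lower bounds on the matching weights that hold at every degree of overlap.

Section \ref{sec:model} gives the model and assumptions, and Section \ref{sec:psm} recalls the estimator. Section \ref{sec:main} states the results. Section \ref{sec:ex} works out two examples, and Section \ref{sec:disc} discusses limitations. All proofs are in the appendix.

\section{Notation, Model, and Assumptions}\label{sec:model}

\subsection{Potential outcomes and the marginal hazard ratio}

For treatment $\omega=0,1$, let $O^{(\omega)}=(U^{(\omega)},\Delta^{(\omega)})$ consist of the potential time to event or censoring and the potential event indicator. Put $N^{(\omega)}(t)=I(U^{(\omega)}\le t,\Delta^{(\omega)}=1)$ and $Y^{(\omega)}(t)=I(U^{(\omega)}\ge t)$, with means $\nu_\omega(t)$ and $y_\omega(t)$. Time integrals are over $[0,\tau]$, where $\tau$ is the end of follow-up.

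\begin{assumption}[Follow-up]\label{a:follow}
$y_\omega(\tau)>0$ and $\nu_\omega(\tau)>0$ for $\omega=0,1$.
\end{assumption}

Let $Q(\beta,t)=e^{\beta}y_1(t)/\{y_0(t)+e^{\beta}y_1(t)\}$. The function
\[
\Psi(\beta)=\sum_{\omega=0}^1\int\{\omega-Q(\beta,t)\}\,\de\nu_\omega(t)
\]
decreases strictly from $\nu_1(\tau)$ to $-\nu_0(\tau)$. We define $\beta_0$ as its root and set $\de\Lambda_0=\de(\nu_0+\nu_1)/(y_0+e^{\beta_0}y_1)$. Under the causal proportional hazards model with non-informative censoring used by \citet{wang}, $\beta_0$ is the log marginal hazard ratio and $\Lambda_0$ is the cumulative baseline hazard. As in \citet{lin}, the results do not need that model to be correct. Define
\begin{align*}
H(\omega)&=\int\{\omega-Q(\beta_0,t)\}\{\de N^{(\omega)}(t)-e^{\beta_0\omega}Y^{(\omega)}(t)\,\de\Lambda_0(t)\},\\
A&=\int Q(\beta_0,t)\{1-Q(\beta_0,t)\}\,\de(\nu_0+\nu_1)(t).
\end{align*}
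Then $H(\omega)$ is bounded, $E\{H(0)+H(1)\}=0$ and $A>0$.

\subsection{Observed data and assumptions}

We observe $n$ independent copies $(X_i,W_i,O_i)$ of covariates $X\in\R^d$, a binary treatment $W$ and an outcome $O$. The vector $X$ may contain a constant. Write $e(X)=\pr(W=1\mid X)$, $p(\omega\mid X)=\pr(W=\omega\mid X)$ and $H_i=H_i(W_i)$. Let $N_i$ and $Y_i$ be the observed counting and at-risk processes.

\begin{assumption}[Consistency and unconfoundedness]\label{a:unc}
$O=O^{(W)}$, and $W$ is independent of $(O^{(0)},O^{(1)})$ given $X$.
\end{assumption}

\begin{assumption}[Propensity score model]\label{a:ps}
(i) $\mathrm{logit}\,e(X)=\psi(X^\T\theta_0)$, where $\psi$ is known and twice continuously differentiable, $\psi'>0$, and $\psi'$ and $\psi''$ are bounded.
(ii) $E|X|^2<\infty$ and $E(XX^\T)$ is nonsingular.
(iii) The first coordinate of $X$ has a nonzero coefficient in $\theta_0$, and has an almost everywhere continuous density given the other coordinates.
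(iv) The estimator $\widehat\theta$ is a function of $(X_i,W_i)_{i\le n}$, is consistent, and solves the likelihood equation with probability tending to one.
\end{assumption}

The logistic model has $\psi(x)=x$, and its maximum likelihood estimator satisfies (iv) by concavity. If $X$ is bounded, (i) covers every twice continuously differentiable link with positive derivative, because $\psi$ can be altered outside a compact interval.

\begin{assumption}[Smoothness]\label{a:lip}
For $\theta$ near $\theta_0$ and $\omega=0,1$, the law of $O^{(\omega)}$ given $\psi(X^\T\theta)=z$ has a version $\Pi_\theta^\omega(\cdot\mid z)$, measurable in $(\theta,z)$, that is Lipschitz in $z\in\R$ in total variation, with a constant free of $\theta$.
\end{assumption}

This takes the place of the Lipschitz conditions of \citet{wang}. It concerns the whole conditional law, whereas theirs concern conditional moments. On the other hand it is imposed on the logit scale, which is weaker than the probability scale when scores are extreme. The last assumption is needed only for lower bounds and studentization.

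\begin{assumption}[Nondegeneracy]\label{a:nd}
There is $c_0>0$ such that $\var\{H(\omega)\mid X\}\ge c_0$ almost surely on $\{p(\omega\mid X)\le c_0\}$, for $\omega=0,1$.
\end{assumption}

\section{The PSM estimator}\label{sec:psm}

Fix $M\ge1$. Let $\mathcal J_i$ contain the $M$ units of arm $1-W_i$ whose fitted propensity scores are closest to that of unit $i$, with ties broken by index. Let $k_i$ count the units $l$ with $i\in\mathcal J_l$, and put $w_i=1+k_i/M$. These weights sum to $n$ in each arm. Define
\[
\overline N_\omega(t)=\frac1n\sum_{W_i=\omega}w_iN_i(t),\qquad
\overline Y_\omega(t)=\frac1n\sum_{W_i=\omega}w_iY_i(t),\qquad
\widehat Q(\beta,t)=\frac{e^\beta\overline Y_1(t)}{\overline Y_0(t)+e^\beta\overline Y_1(t)}.
\]
The PSM estimator $\widehat\beta$ of \citet{wang} is the root of the weighted partial score
\[
G_n(\beta)=n\sum_{\omega=0}^1\int\{\omega-\widehat Q(\beta,t)\}\,\de\overline N_\omega(t).
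\]
We write $\widehat A$ and $\widehat H_i$ for $A$ and $H_i$ with $(\beta_0,\nu_\omega,y_\omega)$ replaced by $(\widehat\beta,\overline N_\omega,\overline Y_\omega)$.

\section{Main Results}\label{sec:main}

\subsection{The rate of convergence under arbitrary overlap}

Let $q(X)=\min\{e(X),1-e(X)\}$ and let $F(u)=\pr\{q(X)\le u\}$, which is continuous. For $n\ge2$ define $u_n$, $L_n$ and $r_n$ by
\[
nu_nF(u_n)=1,\qquad
L_n=E\left[\frac1{\max\{q(X),u_n\}}\right]=\int_{u_n}^\infty\frac{F(u)}{u^2}\,\de u,\qquad
r_n=\left(\frac{L_n}n\right)^{1/2}.
\]
Among the units with $q(X)\le u_n$, at most one is expected to receive the less likely treatment. We have $L_n\uparrow E\{1/q(X)\}$, $nu_n\to\infty$ and
\begin{equation}\label{eq:basic}
u_n^{-2}\le nL_n\le n/u_n .
\end{equation}
In particular, $r_n\to0$.

\begin{theorem}\label{t:rate}
Under Assumptions \ref{a:follow}--\ref{a:lip}, $\widehat\beta-\beta_0=O_p(r_n)$. If in addition Assumption \ref{a:nd} holds and $E\{1/q(X)\}=\infty$, there is $\delta>0$ such that
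\[
\liminf_{n\to\infty}\pr(|\widehat\beta-\beta_0|>\delta r_n)>0 .
\]
\end{theorem}

Thus PSM is consistent without trimming however poor the overlap, and a truncated mean of the inverse score determines its rate.

\subsection{Asymptotic results with integrable inverse propensity scores}

Let $\mu_H\{\omega,e(X)\}$ and $\sigma_H^2\{\omega,e(X)\}$ be the mean and variance of $H(\omega)$ given $e(X)$. Let $\I=E[\psi'(X^\T\theta_0)^2e(X)\{1-e(X)\}XX^\T]$ be the Fisher information, and put
\begin{align*}
V_G&=\sum_{\omega=0}^1E\left[\sigma_H^2\{\omega,e(X)\}\left\{\frac{2M+1}{2Mp(\omega\mid X)}-\frac{p(\omega\mid X)}{2M}\right\}\right]
+\var\left[\sum_{\omega=0}^1\mu_H\{\omega,e(X)\}\right],\\
c&=\sum_{\omega=0}^1E\left[\psi'(X^\T\theta_0)\{\omega-e(X)\}\,\cov\{X,H(\omega)\mid e(X)\}\right].
\end{align*}

\begin{theorem}\label{t:root}
Under Assumptions \ref{a:follow}--\ref{a:lip}, if
\begin{equation}\label{eq:int}
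E\left[\frac1{e(X)\{1-e(X)\}}\right]<\infty,
\end{equation}
then $n^{1/2}(\widehat\beta-\beta_0)\to\N(0,V_2)$ in distribution, where $V_2=A^{-2}(V_G-c^\T\I^{-1}c)$. Conversely, if Assumption \ref{a:nd} holds and \eqref{eq:int} fails, no subsequence of $n^{1/2}(\widehat\beta-\beta_0)$ is bounded in probability.
\end{theorem}

The efficiency bound for $E\{H(0)+H(1)\}$ is $\sum_\omega E[\var\{H(\omega)\mid X\}/p(\omega\mid X)]$ plus a finite term. Under Assumption \ref{a:nd}, PSM is therefore root-$n$ normal exactly when that bound is finite.

\begin{remark}
The term $\omega=0$ in $c$ has the opposite sign to the one printed in Theorem 2 of \citet{wang}. Our sign agrees with the covariance computed in their proof. Otherwise $V_2$ is their variance.
\end{remark}

\subsection{Asymptotic results with non-integrable inverse propensity scores}

When \eqref{eq:int} fails, the units that received an unlikely treatment dominate the error. The limit is still normal if no single one of them dominates. Let $\ell(i)$ be the other unit of arm $W_i$ that is nearest to $i$ in the fitted logit. Following the variance estimator of \citet{ai06}, put
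\[
\widehat V=\frac1{2n\widehat A^2}\sum_{i=1}^nw_i^2\{\widehat H_i-\widehat H_{\ell(i)}\}^2 .
\]

\begin{theorem}\label{t:crit}
Under Assumptions \ref{a:follow}--\ref{a:nd}, suppose that $L_n\to\infty$ and $nu_n^2L_n\to\infty$. Then $\widehat V/L_n$ and $L_n/\widehat V$ are bounded in probability, and
\[
(n/\widehat V)^{1/2}(\widehat\beta-\beta_0)\to\N(0,1)
\]
in distribution.
\end{theorem}

Recall that $F$ is regularly varying at zero with index $\gamma$ if $F(xu)/F(u)\to x^\gamma$ as $u\downarrow0$ for all $x>0$. If $\gamma>1$, then \eqref{eq:int} holds. If $\gamma=1$ and \eqref{eq:int} fails, the two conditions of Theorem \ref{t:crit} hold by Karamata's theorem \citep[Section 1.5]{bgt}. We turn to $0<\gamma<1$, under conditions parallel to those of \citet{ma}.

\begin{assumption}[Heavy tails]\label{a:rv}
$F$ is regularly varying at zero with index $\gamma\in(0,1)$, and $\pr\{p(\omega\mid X)\le u\}/F(u)\to\pi_\omega$ as $u\downarrow0$. If $\pi_\omega>0$, the law of $H(\omega)$ given $p(\omega\mid X)=u$, in the version of Assumption \ref{a:lip}, converges weakly to a law $\Pi_\omega^*$ as $u\downarrow0$.
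\end{assumption}

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process on $(0,\infty)$. Put $\xi_j=\{(1+\gamma)\Gamma_j/\gamma\}^{1/(1+\gamma)}$ and
\[
\alpha_j=\frac1M\left\{\left(\frac{\xi_j+\xi_{j+M}}2\right)^\gamma-I(j>M)\left(\frac{\xi_{j-M}+\xi_j}2\right)^\gamma\right\},\qquad
\Xi_\omega=\sum_{j=1}^\infty\alpha_j\varepsilon_{\omega j}.
\]
Here the $\varepsilon_{\omega j}$ are independent draws from $\Pi_\omega^*$, centered at their mean and independent of the Poisson process. The two arms use independent copies of the whole construction.

\begin{theorem}\label{t:heavy}
Under Assumptions \ref{a:follow}--\ref{a:lip} and \ref{a:rv}, the series converge almost surely and
\[
\frac{\widehat\beta-\beta_0}{F(u_n)}\to\Xi=A^{-1}\sum_{\omega:\pi_\omega>0}\pi_\omega^{1/(1+\gamma)}\,\Xi_\omega
\]
in distribution. Moreover $E(\Xi)=0$ and, for some $C<\infty$ and all $x>0$,
\begin{equation}\label{eq:tail}
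\pr(|\Xi|>x)\le C\exp(-x^{1+1/\gamma}/C).
\end{equation}
Hence $\Xi$ is nondegenerate and not normal whenever one of the laws $\Pi^*_\omega$ is nondegenerate.
\end{theorem}

If $F(u)\asymp u^\gamma$, the rate $F(u_n)$ is of order $n^{-\gamma/(1+\gamma)}$. For comparison, suppose that $\pi_1>0$ and $\Pi_1^*$ is nondegenerate. By \citet[Theorem 1]{ma}, the IPW average $n^{-1}\sum_iW_iH_i/e(X_i)$ has the same rate and a stable limit of index $1+\gamma$, whose tail is of order $x^{-(1+\gamma)}$. The advantage of matching therefore lies in the tail of the error. A treated unit with a very small score has a very large inverse probability weight, but its matching weight is limited by the number of controls available to be matched to it.

\begin{remark}
Theorems \ref{t:rate}--\ref{t:heavy} also hold for matching on the known score, with $c$ replaced by zero in Theorem \ref{t:root}. This is the case $h=0$ of the proofs. In particular, estimating the score does not change the limit in Theorem \ref{t:heavy}.
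\end{remark}

\section{Examples}\label{sec:ex}

Suppose that the score is logistic, that Assumptions \ref{a:follow} and \ref{a:unc} hold, and that the law of $O^{(\omega)}$ given $X=x$ is Lipschitz in $x$ in total variation.

First let the covariates be nonsingular normal, with a nonzero slope vector. Their law given the index is a fixed law shifted linearly in the index, so Assumption \ref{a:lip} holds. Strict overlap fails, but \eqref{eq:int} holds for every $\theta_0$. Theorem \ref{t:root} applies however strong the confounding.

Next consider the covariate and treatment mechanism in the simulations of \citet{wang}. There are six independent standard exponential covariates, and $\mathrm{logit}\,e(X)=a_0+a\sum_{k=1}^6X_k$. For slopes $\theta_k$ near $a>0$, and given $\sum_k\theta_kX_k=s$, the vector $(\theta_kX_k/s)_k$ has density proportional to $\exp(-s\sum_kx_k/\theta_k)$ on the simplex. This law is Lipschitz in $s$ in total variation, so Assumption \ref{a:lip} holds. The score is bounded away from zero. If the control outcome is independent of $X$, as in their design, and $H(0)$ is nondegenerate, then Assumption \ref{a:nd} holds and $\Pi_0^*$ is the law of $H(0)$. The gamma tail of $\sum_kX_k$ gives $F(u)\asymp u^{1/a}\log^5(1/u)$, with regular variation of index $1/a$. The three cases are as follows.
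\begin{center}
\begin{tabular}{lll}
\hline
Slope & Rate of $\widehat\beta-\beta_0$ & Limit\\ \hline
$a<1$ & $n^{-1/2}$ & normal (Theorem \ref{t:root})\\
$a=1$ & $n^{-1/2}(\log n)^3$ & normal after studentization (Theorem \ref{t:crit})\\
$a>1$ & $n^{-1/(1+a)}(\log n)^{5a/(1+a)}$ & non-normal (Theorem \ref{t:heavy})\\ \hline
\end{tabular}
\end{center}
Their strong and moderate overlap designs have $a=0.5$ and $a=0.75$. Their weak overlap design has $a=1$, so it lies exactly on the boundary, where the root-$n$ rate is lost.

\section{Discussion and future studies}\label{sec:disc}

Integrability of the inverse propensity scores is the exact overlap condition for root-$n$ normality of PSM, and without it the estimator has a known slower rate. Several questions remain. We do not give a confidence interval for the regime of Theorem \ref{t:heavy}, and we have not studied the double-resampling method of \citet{wang} without strict overlap. Assumption \ref{a:ps} requires a correct model for the score, and it excludes the probit link with an unbounded index. We have also kept $M$ fixed. A growing $M$ would spread the extreme weights over more units at the price of more extrapolation, and the best choice is left for future work.

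\appendix
\section*{APPENDIX}

\section{Local models and lemmas on the matching weights}

Assumptions \ref{a:follow}--\ref{a:lip} hold throughout, and $C$ denotes a constant that may change from line to line. Put $Z(\theta)=\psi(X^\T\theta)$ and $Z^0=Z(\theta_0)$. Let $P^\theta$ keep the law of $(X,O^{(0)},O^{(1)})$ and assign treatment with probability $\expit\,Z(\theta)$. Under $P^\theta$, $W$ is independent of $(X,O^{(0)},O^{(1)})$ given $Z(\theta)$. Define
\[
s(x,\omega,\theta)=x\psi'(x^\T\theta)\{\omega-\expit\,\psi(x^\T\theta)\},\qquad
S_n(\theta)=n^{-1/2}\sum_is(X_i,W_i,\theta).
\]
For $\theta$ near $\theta_0$, the functions $s$ and $\partial s/\partial x_1$ are bounded by $C(1+|x|)$, $\partial s/\partial\theta$ is bounded by $C|x|^2$, and all three are continuous. We always write $\theta_n=\theta_0+n^{-1/2}h$ with $h$ fixed. The usual Taylor expansions show that the laws of the sample under $P^{\theta_n}$ and $P^{\theta_0}$ are mutually contiguous, and that
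\[
\widehat h=n^{1/2}(\widehat\theta-\theta_0)=\I^{-1}S_n(\theta_0)+o_p(1).
\]

At a given $\theta$ we abbreviate $Z_i=Z_i(\theta)$, $e_i=\expit\,Z_i$, $p_i=W_ie_i+(1-W_i)(1-e_i)$ and $s_i=s(X_i,W_i,\theta)$. The quantities $\mathcal J_i$, $w_i$ and $\ell(i)$ are also computed at $\theta$. Under $P^{\theta_n}$ all of these are evaluated at $\theta_n$, and almost surely there are no ties. The symbols $e(X_i)$, $q(X_i)$ and $p(\omega\mid X_i)$ always refer to $\theta_0$. Since $E|X|^2<\infty$, there are $\eta_n\to0$, $\eta_n\le1/2$, with
\begin{equation}\label{eq:eta}
n\,\pr\{|Z(\theta_n)-Z^0|>\eta_n\}\to0 .
\end{equation}
So $\Omega_n=\{\max_i|Z_i(\theta_n)-Z_i^0|\le\eta_n\}$ has probability tending to one. It depends only on the covariates. On it, the treatment probabilities at $\theta_n$ and $\theta_0$ differ by at most a factor $2$.

For a bounded function $g(\omega,o)$, put
\[
\mu^g_\theta(\omega,z)=\int g(\omega,o)\,\Pi^\omega_\theta(\de o\mid z),\qquad m^g_\theta(z)=\sum_\omega\mu^g_\theta(\omega,z),\qquad \varepsilon_i^g=g(W_i,O_i)-\mu_\theta^g(W_i,Z_i).
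\]
The decomposition of \citet{ai06} is the following identity, valid at every $\theta$ near $\theta_0$:
\begin{equation}\label{eq:dec}
\sum_iw_ig(W_i,O_i)-n\sum_\omega Eg(\omega,O^{(\omega)})
=\sum_i[m_\theta^g(Z_i)-Em_\theta^g\{Z(\theta)\}]+\sum_iw_i\varepsilon_i^g+\sum_iB_i^g,
\end{equation}
where $B_i^g=M^{-1}\sum_{j\in\mathcal J_i}\{\mu_\theta^g(1-W_i,Z_j)-\mu_\theta^g(1-W_i,Z_i)\}$. We drop the superscript when $g(\omega,O^{(\omega)})=H(\omega)$, in which case the left side is $\sum_iw_iH_i$. Let $\mathcal Z=\sigma(Z_i,W_i:i\le n)$. Under $P^\theta$ and given $\mathcal Z$, the weights are fixed and the $\varepsilon_i^g$ are independent and centered. We write $\sigma_i^2$ for the variance of $H(W_i)$ under $\Pi_\theta^{W_i}(\cdot\mid Z_i)$.

\begin{lemma}\label{l:cont}
As $\theta\to\theta_0$, the density of $Z(\theta)$ converges in $L^1$ to that of $Z^0$. For every integrable function $\xi$ of $(X,O^{(0)},O^{(1)})$, $E\{\xi\mid Z(\theta)\}\to E(\xi\mid Z^0)$ in $L^1$.
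\end{lemma}

\begin{proof}
Given the other coordinates, $X^\T\theta$ is an invertible affine function of the first one. Translation and dilation are continuous in $L^1(\R)$. By dominated convergence, the signed measure $E\{\xi;Z(\theta)\in\cdot\}$ is therefore continuous at $\theta_0$ in total variation. Taking $\xi=1$ gives the first claim. For bounded continuous $f$ it follows that
\[
E|E\{\xi\mid Z(\theta)\}-f\{Z(\theta)\}|\to E|E(\xi\mid Z^0)-f(Z^0)|.
\]
The right side can be made arbitrarily small, and $f\{Z(\theta)\}\to f(Z^0)$ in $L^1$.
\end{proof}

For unit $l$, consider the distances from $Z_l$ to the $M$th unit of arm $\omega$ strictly above it and to the $M$th strictly below it. A distance is infinite if that unit does not exist. Let $D_l^\omega$ be the larger of the two distances, truncated at $1$, and put $D_l=D_l^0+D_l^1$. Every $j\in\mathcal J_l$ satisfies $\min(1,|Z_j-Z_l|)\le D_l^{1-W_l}$. Hence, by Assumption \ref{a:lip},
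\begin{equation}\label{eq:B}
|B_l^g|\le C\|g\|_\infty D_l^{1-W_l}.
\end{equation}
Split $w_i=w_i'+w_i''$, where $Mw_i''$ counts the units $l$ with $i\in\mathcal J_l$ for which $q(X_l)\le u_n$ or $|Z_l-Z_i|>1$.

\begin{lemma}\label{l:w}
The following hold under $P^{\theta_n}$.

(a) For $u_n\le u\le1$,
\[
E\Big[I(\Omega_n)\sum_lD_l^\omega I\{p(\omega\mid X_l)>u,\ q(X_l)>u_n\}\Big]\le C\{u^{-1}+\log(1/u_n)\}.
\]

(b) $\sum_lD_l=O_p(u_n^{-1})$ and $\sum_iw_i''=O_p(u_n^{-1})$.

(c) On $\Omega_n$, $E\{(w_i')^k\mid X_1,\ldots,X_n,W_i\}\le C\max(p_i,u_n)^{-k}$ for $1\le k\le4$.

(d) $\sum_iw_i^2=O_p(nL_n)$ and $\sum_iw_i^4=O_p(nL_nu_n^{-2})$. For fixed $\delta>0$, $\sum_{p_i>\delta}w_i^2=O_p(n+u_n^{-2})$.
\end{lemma}

\begin{proof}
(a) Take $\omega=1$; the other arm is symmetric. Condition on covariates in $\Omega_n$. The truncated upward distance of unit $l$ equals
\[
\int_{Z_l}^{Z_l+1}I\{(Z_l,z]\text{ contains fewer than }M\text{ treated units}\}\,\de z .
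\]
Fix $z$ and scan the units in $[z-1,z]$ downward. A unit contributes at $z$ only if it comes no later than the $M$th treated unit. The units are treated independently, each with probability at least $\expit(z-1)$. So the expected number of contributions is at most $M(1+e^{1-z})$. The same bound holds for downward distances, by scanning $[z,z+1]$ upward. For the units in the sum, only $-\log(2/u)-1\le z\le\log(2/u_n)+1$ matters. Integrating over this range gives (a).

(b) The number of units with $q(X_l)\le u_n$ has mean $nF(u_n)=u_n^{-1}$. With (a) at $u=u_n$, this bounds $\sum_lD_l$. Also $\sum_iw_i''$ is at most that number plus $\sum_lD_l$.

(c) On one side of $i$, scan outward the units $l$ with $q(X_l)>u_n$ and $|Z_l-Z_i|\le1$. Each belongs to arm $W_i$, independently, with probability at least $\max(p_i/3,u_n/2)$. After $M$ of them do, no later unit can have $i$ as a match. So $M(w_i'-1)$ is stochastically at most a sum of $2M$ geometric variables with this success probability.

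(d) By (c), $E\{I(\Omega_n)\sum_i(w_i')^k\}\le CnE[\max\{q(X),u_n\}^{1-k}]$. This is $CnL_n$ for $k=2$ and at most $CnL_nu_n^{-2}$ for $k=4$. Restricted to $p_i>\delta$, the expectation is $O(n)$. By (b), $\sum_i(w_i'')^k=O_p(u_n^{-k})$. Now use \eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{l:low}
If $L_n\to\infty$, then under $P^{\theta_n}$, for every $\delta>0$, $nL_n/\sum_{p_i\le\delta}w_i^2=O_p(1)$.
\end{lemma}

\begin{proof}
Note that $u_n\to0$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $nu_n^2L_n\to\infty$. Put $f_i=1/\max(p_i,u_n)$. Taking expectations on $\Omega_n$ gives $\sum_if_i^2=O_p(nL_n)$. Within each arm, $f_i$ is a function of $Z_i$ whose supremum and Lipschitz constant are at most $u_n^{-1}$. Therefore, on $\Omega_n$,
\[
\sum_iw_if_i=\sum_l\Big(f_l+\frac1M\sum_{j\in\mathcal J_l}f_j\Big)
\ge\frac12\sum_l\frac1{\max\{q(X_l),u_n\}}-\frac1{u_n}\sum_lD_l .
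\]
The first sum on the right has mean $nL_n$ and variance at most $nL_n/u_n=o(n^2L_n^2)$. The last term is $O_p(u_n^{-2})=o_p(nL_n)$. The Cauchy--Schwarz inequality now gives $nL_n/\sum_iw_i^2=O_p(1)$. By Lemma \ref{l:w}(d), the units with $p_i>\delta$ contribute only $o_p(nL_n)$.

Suppose next that $nu_n^2L_n$ is bounded. By symmetry and a further subsequence, assume that $\pr\{e(X)\le u_n\}\ge F(u_n)/2$. With probability tending to one, at least $1/(3u_n)$ units have $e_i\le2u_n$. On $\Omega_n$, the expected number of treated units among them is at most $2nu_nF(4u_n)\le8nu_n^2L_n=O(1)$. The controls among them can be matched only to these treated units and to the next $M$ treated units. All of those have $e_i\le\delta$ with probability tending to one, because $\pr\{e(X)<\delta/2\}>0$. Thus $O_p(1)$ units with $p_i\le\delta$ carry a total weight of at least $1/(3u_n)$. It follows that $u_n^{-2}/\sum_{p_i\le\delta}w_i^2=O_p(1)$, and here $nL_n=O(u_n^{-2})$.
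\end{proof}

\section{Lemmas for the estimated propensity score}

The matches change discontinuously with $\theta$, so results at $\theta_n$ cannot simply be evaluated at $\widehat\theta$. We use the fact that the units in one range of scores randomize $\widehat\theta$ without affecting the matches at a fixed $\theta$ in another range.

Call a finite union of intervals $J$ \emph{admissible} if $E(XX^\T;Z^0\in J)$ is nonsingular. Then $\I_J=E(ss^\T;Z^0\in J)$, evaluated at $\theta_0$, is nonsingular. Let $\mathcal O_n$ be generated by the index set $\{i:Z_i^0\notin J\}$ and the data of these units. Let $S_n^o(\theta)$ be their contribution to $S_n(\theta)$. The proof of the next lemma combines two known devices: splitting off a smooth component of a density, as in \citet{bally}, and the stratification method of \citet{davydov}.

\begin{lemma}\label{l:tv}
Let $J$ be admissible. Under $P^{\theta_0}$, the total variation distance between the law of $\widehat h$ given $\mathcal O_n$ and $\N\{\I^{-1}S_n^o(\theta_0),\I^{-1}\I_J\I^{-1}\}$ tends to zero in probability.
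\end{lemma}

\begin{proof}
\emph{Step 1: a Gaussian representation.} Given $Z^0\in J$, $W$ and the other coordinates $X_{-1}$, the first coordinate of $X$ has an almost everywhere continuous density $f$. Let $f_j$ equal the essential infimum of $f$ on each dyadic interval of length $2^{-j}$. Then $f_j\uparrow f$ almost everywhere. For any $k\ge0$, the identity $f=f_k+\sum_{j>k}(f_j-f_{j-1})$ writes $f$ as a mixture of uniform densities on intervals of length at most $2^{-k}$. Enlarging the probability space independently for each unit, we may therefore write
\[
X_{i1}=a_i+b_i\Phi(\zeta_i),\qquad 0<b_i\le2^{-k},
\]
whenever $Z_i^0\in J$. Here $\Phi$ is the standard normal distribution function, and $\zeta_i$ is standard normal and independent of $(a_i,b_i,X_{i,-1},W_i)$. Put $v_i=E(\partial s_i/\partial\zeta_i\mid a_i,b_i,X_{i,-1},W_i)$ at $\theta_0$, and $v_i=0$ if $Z_i^0\notin J$. Then $|v_i|\le C(1+|X_i|)$.

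We claim that $\Sigma=E(v_iv_i^\T)$ is nonsingular for some $k$. As $k\to\infty$, $v_i/b_i$ converges in probability to $\partial s_i/\partial x_1$ times the positive constant $\int(\Phi')^2$. If $\Sigma$ were singular for every $k$, a limit of unit null vectors would give $\lambda\ne0$ with $\lambda^\T\partial s/\partial x_1=0$ almost surely on $\{Z^0\in J\}$. But
\[
E(\partial s/\partial x_1\mid X)=-\theta_{0,1}\psi'(X^\T\theta_0)^2e(X)\{1-e(X)\}X,
\]
so this contradicts admissibility. Fix a $k$ for which $\Sigma$ is nonsingular.

\emph{Step 2: conditioning on all but $d$ directions.} Put
\[
\Sigma_n=n^{-1}\sum_iv_iv_i^\T,\qquad t^*=\Sigma_n^{-1}n^{-1/2}\sum_iv_i\zeta_i,\qquad \zeta_i^\perp=\zeta_i-n^{-1/2}v_i^\T t^* .
\]
Let $\mathcal F_n$ be generated by $\mathcal O_n$ and by $(a_i,b_i,X_{i,-1},W_i,\zeta_i^\perp)$ for the units with $Z_i^0\in J$. Given $\mathcal F_n$, $t^*$ is $\N(0,\Sigma_n^{-1})$. Let $R_n(t,h)$ be $S_n(\theta_0+n^{-1/2}h)$ recomputed with $\zeta_i^\perp+n^{-1/2}v_i^\T t$ in place of $\zeta_i$. This function is $\mathcal F_n$-measurable, and $R_n(t^*,\widehat h)=0$ with probability tending to one.

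We have $t^*=O_p(1)$ and $\max_i|v_i|=o_p(n^{1/2})$. So for bounded $t$ the recomputed covariates differ from the observed ones by $o_p(1)$, uniformly in $i$. The law of large numbers, with the continuity and envelopes of the derivatives of $s$, gives
\[
\partial R_n/\partial t\to\Sigma,\qquad \partial R_n/\partial h\to-\I
\]
in probability, uniformly on compact sets. In particular $h_n^0=\I^{-1}R_n(0,0)=O_p(1)$. Fix a ball of values of $t$. With probability tending to one, $h\mapsto h+\I^{-1}R_n(t,h)$ is, for all these $t$, a contraction of a sufficiently large ball around $h_n^0$. Its fixed point $h_n(t)$ satisfies $h_n(t)-h_n^0-\I^{-1}\Sigma t\to0$ in probability in the $C^1$ norm, by the implicit function theorem. When $t^*$ is in the ball, $\widehat h=h_n(t^*)$ outside an event of vanishing probability. Apply the change of variables formula to $h_n$, and then let the ball grow. This shows that the law of $\widehat h$ given $\mathcal F_n$ is within $o_p(1)$ of $\N(h_n^0,\I^{-1}\Sigma\I^{-1})$ in total variation.

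\emph{Step 3: averaging.} The law of $\widehat h-\I^{-1}S_n^o(\theta_0)$ given $\mathcal O_n$ is thus within $o_p(1)$ of a location mixture of one fixed nonsingular normal law. The densities of such mixtures have a common Lipschitz constant. By the central limit theorem for the units with $Z_i^0\in J$, the same conditional law converges weakly in probability to $\N(0,\I^{-1}\I_J\I^{-1})$. Weak convergence and a common Lipschitz constant imply pointwise convergence of the densities. Scheff\'e's lemma finishes the proof.
\end{proof}

Call a statistic $T_n(\theta)$ \emph{$J$-free} if there is a jointly measurable function of $\theta$ and the data in $\mathcal O_n$ such that, for every $K$ and with probability tending to one, the two agree for all $|\theta-\theta_0|\le Kn^{-1/2}$.

\begin{lemma}\label{l:tr}
Let $J$ be admissible and let $T_n$ be $J$-free.

(a) If $T_n(\theta_n)$ is $O_p(1)$, or $o_p(1)$, under $P^{\theta_n}$ for every $h$, then so is $T_n(\widehat\theta)$ under $P^{\theta_0}$.

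(b) Suppose that for every $h$, under $P^{\theta_n}$, the pair $\{T_n(\theta_n)-b^\T\I^{-1}S_n(\theta_n),S_n(\theta_n)\}$ converges in distribution to $(T,S)$. Suppose that $T$ is independent of $S\sim\N(0,\I)$, and that $b$ and the law of $T$ do not depend on $h$. Then $T_n(\widehat\theta)\to T$ in distribution under $P^{\theta_0}$.
\end{lemma}

\begin{proof}
By contiguity we may assume that $T_n(\theta)$ is $\mathcal O_n$-measurable. Let $\phi_n$ be the normal density in Lemma \ref{l:tv}, let $\phi$ be the $\N(0,\I^{-1})$ density, and put $\I_o=\I-\I_J$. Under $P^{\theta_n}$ we have $S_n^o(\theta_0)=S_n^o(\theta_n)+\I_oh+o_p(1)$. The likelihood ratio of $P^{\theta_0}$ to $P^{\theta_n}$ on $\mathcal O_n$ is
\[
\exp\{-h^\T S_n^o(\theta_n)-h^\T\I_oh/2+o_p(1)\},
\]
and it is uniformly integrable by contiguity. Multiplying out shows that its product with the bounded variable $\phi_n(h)$ equals $\phi(h)\rho\{S_n^o(\theta_n)\}$ up to an error that vanishes in $L^1$, where
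\[
\rho(x)=\left(\frac{\det\I}{\det\I_J}\right)^{1/2}e^{-x^\T\I_J^{-1}x/2}
=\frac{(\det\I)^{1/2}}{(2\pi)^{d/2}}\int e^{\mathrm i\lambda^\T x-\lambda^\T\I_J\lambda/2}\,\de\lambda .
\]
The probability densities $E\phi_n(h)$ converge to $\phi(h)$ pointwise, and hence in $L^1$, so we may integrate over $h$. With Lemma \ref{l:tv} we obtain, for bounded measurable $f$,
\begin{equation}\label{eq:tr}
Ef\{T_n(\widehat\theta)\}=\int E^{\theta_n}\big[f\{T_n(\theta_n)\}\rho\{S_n^o(\theta_n)\}\big]\phi(h)\,\de h+o(1).
\end{equation}
Since $\rho$ is bounded, (a) follows by taking $f(x)=I(|x|>K)$ and using Fatou's lemma and dominated convergence.

For (b), note that $S_n(\theta_n)-S_n^o(\theta_n)$ is asymptotically $\N(0,\I_J)$ given $\mathcal O_n$. Dividing by its characteristic function gives
\[
E^{\theta_n}e^{\mathrm iuT_n(\theta_n)+\mathrm i\lambda^\T S_n^o(\theta_n)}\to
E(e^{\mathrm iuT})\exp\{-(\lambda+u\I^{-1}b)^\T\I(\lambda+u\I^{-1}b)/2+\lambda^\T\I_J\lambda/2\}.
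\]
Take $f(x)=e^{\mathrm iux}$ in \eqref{eq:tr} and insert the Fourier integral for $\rho$. By dominated convergence, the inner expectation tends to $E(e^{\mathrm iuT})$ for every $h$.
\end{proof}

We now split the sample so that Lemma \ref{l:tr} applies to matching. Let $F_Z$ be the continuous distribution function of $Z^0$. Choose linearly independent $x_1,\ldots,x_d$ in the support of $X$ with $t_j=F_Z\{\psi(x_j^\T\theta_0)\}\in(0,1)$. Put $\mathrm{dist}(z)=\min_j|F_Z(z)-t_j|$ and
\[
J_1=\{\mathrm{dist}<\epsilon\},\qquad R=\{\mathrm{dist}<2\epsilon\},\qquad J_2=\{\mathrm{dist}>3\epsilon\}.
\]
The set $J_1$ is admissible, because $\{x:\psi(x^\T\theta_0)\in J_1\}$ contains a neighborhood of each $x_j$. For small $\epsilon>0$, $J_2$ is admissible and has a bounded complement. Also $\pr(Z^0\in R)\le4d\epsilon$.

Uniformly over $|\theta-\theta_0|\le Kn^{-1/2}$, we have $\max_i|F_Z(Z_i)-F_Z(Z_i^0)|=o_p(1)$. So with probability tending to one, for all these $\theta$, every subinterval of $[0,1]$ of length $\epsilon/10$ contains the values $F_Z(Z_i)$ of at least $M$ units from each arm. A match never passes over $M$ units of the arm being searched. Hence $\mathcal J_i$, $w_i$ and $\ell(i)$ are determined by the units within $\epsilon/2$ of $i$ on the scale $F_Z$.

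Consider a sum whose $i$th term depends only on $n$, $\theta$, $w_i$ and the data of $i$, $\ell(i)$ and the units in $\mathcal J_i$. Its \emph{outer part} is the sum over $Z_i\notin R$, and its \emph{inner part} is the sum over $Z_i\in R$. In the first sum on the right of \eqref{eq:dec}, each part is centered by its own expectation. On the event just described, deleting the units with $Z_i^0\in J_1$ leaves the outer part unchanged, and deleting those with $Z_i^0\in J_2$ leaves the inner part unchanged. So outer parts, and functions of them, are $J_1$-free, and inner parts are $J_2$-free. Lemma \ref{l:tr}(a) gives the following rule.

\begin{quote}
(T) An $O_p$ or $o_p$ bound that holds for both parts of such a sum under every $P^{\theta_n}$ holds for the sum at $\widehat\theta$ under $P^{\theta_0}$. The same is true for suprema over a countable family of sums.
\end{quote}

\begin{lemma}\label{l:lin}
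With the weights computed at $\widehat\theta$, $n^{-1}\sum_iw_iH_i=O_p(r_n)$ and
\[
\widehat\beta-\beta_0=\frac1{An}\sum_iw_iH_i+o_p(r_n).
\]
Moreover $\widehat A\to A$ and $\max_i|\widehat H_i-H_i|\to0$ in probability.
\end{lemma}

\begin{proof}
For $0<\delta\le1$, let $\mathcal G_\delta$ consist of the functions $g(\omega,u,\Delta)$ with $|g|\le\delta$ whose variation in $u$ is at most one for each $(\omega,\Delta)$. Its members are pointwise limits from a countable family of step functions, so the suprema below are countable. For every probability measure, the monotone functions into $[0,1]$ have $L^2$ entropy at most $C/x$ at radius $x$ \citep[Theorem 2.7.5]{vw}. The same therefore holds for $\mathcal G_1$. Symmetrization and the entropy integral, with the empirical measure weighted by $w_i^2$, give under $P^{\theta_n}$
\[
E\Big(\sup_{g\in\mathcal G_\delta}\Big|\sum_iw_i\varepsilon_i^g\Big|\ \Big|\ \mathcal Z\Big)\le C\Big(\delta\sum_iw_i^2\Big)^{1/2}.
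\]
The first sum on the right of \eqref{eq:dec} is a conditional expectation of the centered sum of the variables $\sum_\omega g(\omega,O_i^{(\omega)})$. By Jensen's inequality and the same entropy bound, its supremum has mean at most $C(\delta n)^{1/2}$. The third sum is at most $C\delta\sum_lD_l$ by \eqref{eq:B}. These bounds hold equally for inner and outer parts. By Lemma \ref{l:w}, \eqref{eq:basic} and (T), for any sequence $0<\delta_n\le1$ we have at $\widehat\theta$
\begin{equation}\label{eq:unif}
\sup_{g\in\mathcal G_{\delta_n}}\Big|\frac1n\sum_iw_ig(W_i,O_i)-\sum_\omega Eg(\omega,O^{(\omega)})\Big|=O_p(\delta_n^{1/2}r_n).
\end{equation}

Take $\delta_n=1$. This gives $n^{-1}\sum_iw_iH_i=O_p(r_n)$ and the uniform consistency of $\overline Y_\omega$. It also gives $\int f\,\de(\overline N_\omega-\nu_\omega)=o_p(1)$, uniformly over $f$ of bounded supremum and variation. Hence $\widehat Q\to Q$, $G_n/n\to\Psi$ and $G_n'/n\to\Psi'$ in probability, uniformly in $t$ and locally uniformly in $\beta$. As $G_n$ is monotone, $\widehat\beta$ is consistent. The claims about $\widehat A$ and $\widehat H_i$ follow from the same uniform convergences.

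Since $\sum_\omega\{\omega-\widehat Q(\beta_0,t)\}e^{\beta_0\omega}\overline Y_\omega(t)=0$,
\[
\frac{G_n(\beta_0)}n=\frac1n\sum_iw_iH_i-\sum_\omega\int(\widehat Q-Q)(\beta_0,t)\{\de\overline N_\omega(t)-e^{\beta_0\omega}\overline Y_\omega(t)\,\de\Lambda_0(t)\}.
\]
For a fixed $f$, the function $g_f(\omega,O^{(\omega)})=\int f\{\de N^{(\omega)}-e^{\beta_0\omega}Y^{(\omega)}\de\Lambda_0\}$ satisfies $\sum_\omega Eg_f(\omega,O^{(\omega)})=0$, by the definition of $\Lambda_0$. There is $\delta_n\to0$ such that, with probability tending to one, $f=(\widehat Q-Q)(\beta_0,\cdot)$ has supremum at most $\delta_n$ and variation at most $C$. Then $g_f\in C\mathcal G_{\delta_n}$, so the last term above is $o_p(r_n)$ by \eqref{eq:unif}. The mean value theorem and $\Psi'(\beta_0)=-A$ complete the proof.
\end{proof}

\section{Proof for Theorem \ref{t:rate}}

The upper bound is Lemma \ref{l:lin}. For the lower bound, choose $\delta\le c_0/2$ so small that $p_i\le\delta$ implies $Z_i\notin R$. Then $\sum_{p_i\le\delta}w_i^2$ is $J_1$-free. By Lemmas \ref{l:w}(d), \ref{l:low} and \ref{l:tr}, there is $C$ such that for large $n$, with probability at least $1/2$, the weights at $\widehat\theta$ satisfy
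\[
nL_n/C\le\sum_{p(W_i\mid X_i)\le c_0}w_i^2\le\sum_iw_i^2\le CnL_n .
\]
Condition on values of $(X_i,W_i)_{i\le n}$ in this event. The weights are then fixed, and the $H_i$ are independent and bounded. Let $T=\sum_iw_iH_i$ and let $T'$ be a conditionally independent copy. By Assumption \ref{a:nd}, the second moment of $T-T'$ is at least $2c_0nL_n/C$. Its fourth moment is $O(n^2L_n^2)$. By the Paley--Zygmund inequality, $|T-T'|$ exceeds a fixed positive multiple of $(nL_n)^{1/2}$ with probability bounded away from zero. The same follows for $|T|$, with both constants halved. Now apply Lemma \ref{l:lin}. \qed

\section{Proof for Theorem \ref{t:root}}

If \eqref{eq:int} fails, then $n^{1/2}r_n\to\infty$, and the converse follows from Theorem \ref{t:rate}. Assume \eqref{eq:int}. Then $L_n$ is bounded and $F(u)=o(u)$, so $nu_n^2=u_n/F(u_n)\to\infty$. Under $P^{\theta_n}$, Lemma \ref{l:w} gives
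\begin{equation}\label{eq:small}
\sum_l|B_l|=o_p(n^{1/2}),\qquad \sum_i(w_i'')^2=o_p(n),\qquad \max_iw_i=o_p(n^{1/2}).
\end{equation}

\emph{Step 1: a law of large numbers for the weights.} Put $b_1(p)=1$ and $b_2(p)=(2M+1)/(2Mp)-p/(2M)$. Let the functions $f_n$ be uniformly bounded, with $f_n\{\omega,Z(\theta_n)\}\to f(\omega,Z^0)$ in probability. We claim that under $P^{\theta_n}$, for $k=1,2$,
\begin{equation}\label{eq:lln}
\frac1n\sum_iw_i^kf_n(W_i,Z_i)\to\sum_\omega E\big[f(\omega,Z^0)\,b_k\{p(\omega\mid X)\}\big]
\end{equation}
in probability.

By Lemma \ref{l:cont}, the density $g_n$ of $e_i$ converges in $L^1$ to the density $g$ of $e(X)$. By continuity of translation in $L^1$, for each $K$ the function $u\mapsto\int_{-K}^K|g_n(u+x/n)-g(u)|\,\de x$ tends to zero in Lebesgue measure. It therefore tends to zero in probability at $u=e_1$ and $u=e_2$. Condition on $(e_j,W_j)$ for $j=1,2$, and consider the two processes of marked points $\{n(e_l-e_j),W_l\}$, $l\ge3$, restricted to $[-K,K]$. By Poisson approximation, their joint law is within $o_p(1)$ in total variation of that of two independent Poisson processes with rates $g(e_j)$ and Bernoulli$(e_j)$ marks.

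A unit of the other arm has $j$ as a match exactly when it lies between the two midpoints formed by $e_j$ and its $M$th same-arm neighbors on the left and right. Since $g\{e(X)\}>0$ almost surely, these neighbors lie in the window with probability close to one for large $K$. It follows that $(e_j,W_j,k_j)$, $j=1,2$, converge in distribution to two independent copies of $\{e(X),W,k^*\}$. Given $\{e(X),W\}$, $k^*$ is mixed Poisson with mean $\Gamma_{2M}(1-p)/(2p)$, where $p=p(W\mid X)$ and $\Gamma_{2M}$ is gamma with shape $2M$. With $r=(1-p)/p$, its first two conditional moments are $Mr$ and $Mr+M(2M+1)r^2/2$. Hence $pE\{(1+k^*/M)^k\mid p\}=b_k(p)$.

Now let $f_n=f$ be continuous with compact support. Computing two moments shows that the average of $\min(w_i,K)^kf(W_i,Z_i)$ converges to the corresponding limiting expectation. The truncation is removed by
\[
w_i^2I(w_i>K)\le16(w_i')^4/K^2+4(w_i'')^2,
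\]
Lemma \ref{l:w}(c) and \eqref{eq:small}. This proves \eqref{eq:lln} for such $f$. For general $f_n$ and continuous compactly supported $\widetilde f$, Lemma \ref{l:w}(c) and dominated convergence give
\[
\limsup_nE\Big\{\frac{I(\Omega_n)}n\sum_i(w_i')^2|f_n-\widetilde f|(W_i,Z_i)\Big\}\le C\sum_\omega E\Big\{\frac{|f-\widetilde f|(\omega,Z^0)}{q(X)}\Big\}.
\]
By \eqref{eq:int}, the right side can be made arbitrarily small. With \eqref{eq:small}, this proves \eqref{eq:lln}. For $k=1$, truncation and the Cauchy--Schwarz inequality extend \eqref{eq:lln} to $f_n\{\omega,Z(\theta_n)\}$ with uniformly integrable squares.

\emph{Step 2: the joint limit under $P^{\theta_n}$.} Let $\chi$ be the indicator of $R$ or of its complement, and put
\[
T_n^\chi(\theta)=n^{-1/2}\sum_i\big[\chi(Z_i)\{m_\theta(Z_i)+w_i\varepsilon_i\}-E(\chi m_\theta)\{Z(\theta)\}\big].
\]
Write $s_i=\overline s_i+\widetilde s_i$ with $\overline s_i=E(s_i\mid Z_i,W_i)$. Both terms have uniformly integrable squares, and their covariance matrices converge by Lemma \ref{l:cont}. Given $\mathcal Z$, the vectors $\{\chi(Z_i)w_i\varepsilon_i,\widetilde s_i\}$ are independent and centered. They satisfy the Lindeberg condition in probability by \eqref{eq:small}. Their average conditional covariance matrix converges by Lemma \ref{l:cont} and \eqref{eq:lln}. Here we use $k=2$ for $\chi(Z_i)\sigma_i^2$, and $k=1$ for
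\[
\chi(Z_i)\cov(\varepsilon_i,s_i\mid\mathcal Z)=\chi(Z_i)\psi'(X_i^\T\theta_n)(W_i-e_i)\cov(X_i,H_i\mid Z_i,W_i).
\]
The remaining vectors $\{(\chi m_{\theta_n})(Z_i),\overline s_i\}$ are $\mathcal Z$-measurable and obey the central limit theorem for independent arrays. Their two components are uncorrelated, since $E(\overline s_i\mid Z_i)=0$. Combining the conditional and unconditional limits, $\{T_n^\chi(\theta_n),S_n(\theta_n)\}$ is asymptotically centered normal with variances $V_\chi$ and $\I$ and covariance $c_\chi$. Here $V_\chi$ and $c_\chi$ are $V_G$ and $c$ with the factor $\chi(Z^0)$ inserted in each outer expectation and variance.

\emph{Step 3: the estimated score.} By Lemma \ref{l:tr}(b), $T_n^\chi(\widehat\theta)\to\N(0,V_\chi-c_\chi^\T\I^{-1}c_\chi)$ for both choices of $\chi$. By \eqref{eq:dec}, \eqref{eq:small} and (T), $n^{-1/2}\sum_iw_iH_i$ is the sum of these two statistics plus $o_p(1)$. As $\epsilon\downarrow0$, the limiting variance tends to zero for the inner part and to $V_G-c^\T\I^{-1}c$ for the outer part. Hence $n^{-1/2}\sum_iw_iH_i\to\N(0,V_G-c^\T\I^{-1}c)$, and Lemma \ref{l:lin} completes the proof. \qed

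\section{Proof for Theorem \ref{t:crit}}

Fix a small $\epsilon$, and put
\[
v_n(\theta)=\sum_{Z_i\notin R}w_i^2\sigma_i^2,\qquad T_n(\theta)=v_n(\theta)^{-1/2}\sum_{Z_i\notin R}w_i\varepsilon_i .
\]
Both are $J_1$-free. We first work under $P^{\theta_n}$. If $p_i\le c_0/2$, Assumption \ref{a:nd} gives $\sigma_i^2\ge c_0\,\pr(|Z_i-Z_i^0|\le\eta_n\mid Z_i)$. By \eqref{eq:eta}, the complementary conditional probabilities sum to $o_p(1)$. So all these $\sigma_i^2$ exceed $c_0/2$ with probability tending to one. Lemmas \ref{l:w}(d) and \ref{l:low} now show that $v_n/(nL_n)$ and its reciprocal are $O_p(1)$, and that $\sum_iw_i^4=o_p(v_n^2)$. Thus $T_n$ satisfies the Lindeberg condition given $\mathcal Z$.

Put $x_i=E(|X_i|\mid Z_i)$. Since $\sum_iw_i=2n$, the conditional covariance of $T_n$ and $n^{-1/2}\sum_i\widetilde s_i$ has norm at most
\[
\frac{C\sum_iw_ix_i}{(nv_n)^{1/2}}\le CK\Big(\frac n{v_n}\Big)^{1/2}+C\Big(\frac{\sum_iw_i^2}{v_n}\Big)^{1/2}\Big\{\frac1n\sum_ix_i^2I(x_i>K)\Big\}^{1/2}.
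\]
This vanishes in probability as $n\to\infty$ and then $K\to\infty$, because $L_n\to\infty$ and the $x_i^2$ are uniformly integrable. As in Step 2 of the previous proof, $\{T_n(\theta_n),S_n(\theta_n)\}$ converges to independent $\N(0,1)$ and $\N(0,\I)$ variables. By Lemma \ref{l:tr}, $T_n(\widehat\theta)\to\N(0,1)$, and the two bounds on $v_n$ hold at $\widehat\theta$.

Since $R$ is bounded, Lemma \ref{l:w}(d) gives $\sum_{Z_i\in R}w_i^2=O_p(n+u_n^{-2})=o_p(nL_n)$. All terms of \eqref{eq:dec} other than $v_n^{1/2}T_n$ are therefore $O_p(n^{1/2}+u_n^{-1})$. By (T) and Lemma \ref{l:lin},
\[
An(\widehat\beta-\beta_0)/v_n(\widehat\theta)^{1/2}\to\N(0,1).
\]

It remains to show that $n\widehat A^2\widehat V=v_n(\widehat\theta)+o_p(nL_n)$. By Lemma \ref{l:lin} we may replace $\widehat H_i$ by $H_i$. By (T) we may work under $P^{\theta_n}$, where the inner part is negligible. Put $d_i=\min\{1,|Z_i-Z_{\ell(i)}|\}$. Then $d_i\le D_i$. If $i\in\mathcal J_l$ and $D_l<1$, at least two units of arm $W_i$, including $i$, lie within $D_l$ of $Z_l$. So $d_i\le2D_l$ whenever $i\in\mathcal J_l$, and
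\[
\sum_iw_i^2d_i\le3\max_iw_i\sum_lD_l=o_p(nL_n).
\]
By Assumption \ref{a:lip}, $E[\{H_i-H_{\ell(i)}\}^2/2\mid\mathcal Z]=\sigma_i^2+O(d_i)$. The outer part of $\sum_iw_i^2\{H_i-H_{\ell(i)}\}^2/2$ thus has conditional mean $v_n+o_p(nL_n)$. Each unit equals $\ell(i)$ for at most two indices $i$, so the conditional variance is at most $C\sum_iw_i^4=o_p(n^2L_n^2)$. Chebyshev's inequality completes the proof. \qed

\section{Proof for Theorem \ref{t:heavy}}

The reduction to extreme order statistics follows the idea of \citet{lepage} for sums of independent variables. Here the coefficients are the masses of the matching cells.

\emph{Step 1: the series and its tail.} Put $\kappa=\gamma/(1+\gamma)<1/2$, $\Gamma_0=0$, $E_l=\Gamma_l-\Gamma_{l-1}$ and $g_l=\Gamma_l^\kappa-\Gamma_{l-1}^\kappa$. Then $0\le\alpha_j\le C\sum_{l\ge1,|l-j|\le M}g_l$, and $g_l\le E_l\Gamma_{l-1}^{\kappa-1}$ for $l\ge2$. Since $\Gamma_l/l\to1$ and $\sum_ll^{2\kappa-2}<\infty$, we have $\sum_j\alpha_j^2<\infty$ almost surely. So the series converges almost surely.

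Let $\varrho(x)=\min(x,x^2)$. A bounded centered $\varepsilon$ satisfies $\log Ee^{x\varepsilon}\le C\varrho(|x|)$. Hence, for $\lambda\ge1$,
\[
Ee^{\pm\lambda\Xi_\omega}\le E\exp\Big\{C_1\sum_l\varrho(\lambda g_l)\Big\}.
\]
Put $b(t)=\lambda t^{\kappa-1}$, $b_0=1/(8C_1)$ and $t_0=(\lambda/b_0)^{1+\gamma}$, so that $b(t_0)=b_0$. By telescoping and concavity, the terms with $\Gamma_{l-1}\le t_0$ sum to at most $b_0(t_0+E')$, where $E'$ is the standard exponential overshoot of $t_0$. The other terms sum to at most $Y=\sum_{\Gamma_{l-1}>t_0}\varrho\{b(\Gamma_{l-1})E_l\}$. For $0\le b\le b_0$, the inequality $e^x-1\le xe^x$ gives $E\exp\{4C_1\varrho(bE_l)\}\le\exp(C_2b^2)$. With $Y'=\sum_{\Gamma_l>t_0}b(\Gamma_l)^2$, successive conditioning yields $E\exp(4C_1Y-C_2Y')\le1$. The exponential formula for Poisson processes yields
\[
Ee^{C_2Y'}=\exp\int_{t_0}^\infty\{e^{C_2b(t)^2}-1\}\,\de t\le e^{Ct_0}.
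\]
By the Cauchy--Schwarz inequality, $Ee^{2C_1Y}\le e^{Ct_0}$. A second application, to separate $Y$ from $E'$, gives $Ee^{\pm\lambda\Xi_\omega}\le C\exp(C\lambda^{1+\gamma})$. Chernoff's bound gives \eqref{eq:tail}. The conditional mean of $\Xi$ given the Poisson processes is zero, so $E(\Xi)=0$.

In Steps 2--4 we work under $P^{\theta_n}$ and consider matches drawn from the treated arm. The other arm is symmetric. By Karamata's theorem,
\begin{equation}\label{eq:kar}
E[1/\max\{q(X),u\}]\sim F(u)/\{(1-\gamma)u\}\qquad(u\downarrow0).
\end{equation}
Hence $r_n\asymp F(u_n)\asymp u_nL_n$. Also $nu_n^2=u_n/F(u_n)\to0$.

\emph{Step 2: the extreme weights.} By regular variation and \eqref{eq:eta}, $nu_n\pr(e_i\le xu_n)\to\pi_1x^\gamma$ for all $x>0$. The expected number of treated units with $e_i\le xu_n$ therefore tends to $\pi_1\gamma x^{1+\gamma}/(1+\gamma)$. Also $u_n$ times the number of controls with $e_i\le xu_n$ tends to $\pi_1x^\gamma$ in probability, locally uniformly in $x$.

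If $\pi_1=0$, then with probability tending to one there is no such treated unit. If $\pi_1>0$, the ordered treated values of $e_i/u_n$ converge in distribution to the Poisson points $\pi_1^{-1/(1+\gamma)}\xi_j$. The $j$th treated unit is a match for the controls between its midpoints with the $(j-M)$th and $(j+M)$th treated units, where the lower endpoint is zero if $j\le M$. So its weight $w_{(j)}$ satisfies
\[
u_nw_{(j)}\to\pi_1^{1/(1+\gamma)}\alpha_j
\]
in distribution, jointly with the points and over finitely many $j$.

\emph{Step 3: the extreme outcomes.} Let $\pi_1>0$ and let $f$ be bounded and continuous. Put $a_\theta(z)=E[f\{H(1)\}\mid Z(\theta)=z]$, $a^*=\int f\,\de\Pi_1^*$ and $d_n=a_{\theta_n}-a_{\theta_0}$. Put $\varphi_n(z)=1/\max\{\expit(-|z|),u_n\}$, so that $E\varphi_n(Z^0)=L_n$. The functions $a_\theta$ and $d_n$ are uniformly bounded and Lipschitz, and $\log\varphi_n$ is $1$-Lipschitz. By \eqref{eq:eta}, replacing $Z^0$ by $Z(\theta_n)$ in $\varphi_nd_n$ or $\varphi_nd_na_{\theta_n}$ causes an $L^1$ error of at most $C\eta_nL_n+o\{1/(nu_n)\}=o(L_n)$. Thus
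\begin{align*}
E(\varphi_nd_na_{\theta_n})(Z^0)&=E[(\varphi_nd_n)\{Z(\theta_n)\}f\{H(1)\}]+o(L_n)\\
&=E(\varphi_nd_na_{\theta_0})(Z^0)+o(L_n).
\end{align*}
That is, $E(\varphi_nd_n^2)(Z^0)=o(L_n)$. By the Cauchy--Schwarz inequality and Assumption \ref{a:rv}, for every $K$,
\[
E\{|a_{\theta_n}(Z^0)-a^*|;\ e(X)\le2Ku_n\}=o\{F(u_n)\}.
\]
On $\Omega_n$ we have $|a_{\theta_n}(Z_i)-a_{\theta_n}(Z_i^0)|\le C\eta_n$. Taking expectations gives
\begin{equation}\label{eq:edge}
\sum_{e_i\le Ku_n}|a_{\theta_n}(Z_i)-a^*|=o_p(u_n^{-1}),\qquad
\sum_{e_i\le Ku_n,\,W_i=1}|a_{\theta_n}(Z_i)-a^*|=o_p(1).
\end{equation}
Since $H(1)$ is bounded, this applies to $a_\theta=\mu_\theta(1,\cdot)$. So, given $\mathcal Z$, the residuals of the treated units with $e_i\le Ku_n$ are independent, and their laws converge weakly in probability to the centered version of $\Pi_1^*$.

\emph{Step 4: negligible terms.} The number of controls with $1-e(X_l)\le u_n$ is $O_p(1)$. So Lemma \ref{l:w}(a) gives, for every $\delta>0$,
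\begin{equation}\label{eq:far}
\lim_{K\to\infty}\limsup_n\pr\Big\{u_n\sum_{W_l=0,\,e(X_l)>Ku_n}D_l^1>\delta\Big\}=0 .
\end{equation}
Now consider the controls with $e(X_l)\le Ku_n$. If $\pi_1=0$, there are $o_p(u_n^{-1})$ of them. If $\pi_1>0$, there are $O_p(u_n^{-1})$ of them. In that case, by Step 2, all their matches have $e_j\le K^2u_n$, with a probability that tends to one as $n\to\infty$ and then $K\to\infty$. Combining these facts with \eqref{eq:B}, \eqref{eq:edge} and \eqref{eq:far} gives $u_n\sum_{W_l=0}|B_l|=o_p(1)$.

The same facts show that $u_n\sum w_i''$, summed over the treated units with $e_i>K^2u_n$, vanishes in probability in the same iterated limit. For these units, Lemma \ref{l:w}(c) and \eqref{eq:kar} give
\[
\limsup_nE\Big\{I(\Omega_n)u_n^2\sum(w_i')^2\Big\}\le CK^{2(\gamma-1)}.
\]
Adding the two arms, we have $u_n\sum_l|B_l|=o_p(1)$ and, for every $\delta>0$,
\begin{equation}\label{eq:rest}
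\lim_{K\to\infty}\limsup_n\pr\Big(u_n^2\sum_{p_i>Ku_n}w_i^2>\delta\Big)=0 .
\end{equation}

\emph{Step 5: conclusion.} By Steps 2 and 3, $u_n\sum_{p_i\le Ku_n}w_i\varepsilon_i$ converges in distribution to the series $A\Xi$ restricted to the points $\pi_\omega^{-1/(1+\gamma)}\xi_j\le K$. The two arms are independent in the limit, because they correspond to disjoint events of probability $O(1/n)$ for each unit.

This limit is also independent of that of $S_n(\theta_n)$. Indeed, the scaled counts in Step 2 have nonrandom limits. So for large $K'$, with probability close to one, the truncated sum is within $o_p(1)$ of a function of the $O_p(1)$ units with $p_i\le K'u_n$. These units contribute $o_p(1)$ to $S_n(\theta_n)$. Given them, the other units are independent draws conditioned on an event of probability $1-O(1/n)$. By uniform square integrability, this conditioning changes the mean of $s_i$ by $o(n^{-1/2})$ and its covariance by $o(1)$. Hence $S_n(\theta_n)$ is conditionally asymptotically $\N(0,\I)$.

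Let $T_n(\theta)=u_n\sum_{Z_i\notin R}w_i\varepsilon_i$. By \eqref{eq:rest} and Chebyshev's inequality given $\mathcal Z$, we may let $K\to\infty$. Thus $\{T_n(\theta_n),S_n(\theta_n)\}$ converges to $A\Xi$ and an independent $\N(0,\I)$ vector. Lemma \ref{l:tr}(b) with $b=0$ gives $T_n(\widehat\theta)\to A\Xi$. The inner part of $\sum_iw_i\varepsilon_i$ is $o_p(u_n^{-1})$ by \eqref{eq:rest}. So is $\sum_l|B_l|$, and so are both parts of the first sum on the right of \eqref{eq:dec}, which are $O_p(n^{1/2})$. By (T), $u_n\sum_iw_iH_i\to A\Xi$ at $\widehat\theta$. Since $F(u_n)=1/(nu_n)\asymp r_n$, Lemma \ref{l:lin} gives the stated limit.

Finally, the $\alpha_j$ are positive, so $\Xi$ is nondegenerate if some $\Pi_\omega^*$ is. A nondegenerate normal law cannot satisfy \eqref{eq:tail}, because $1+1/\gamma>2$. \qed

\end{document}
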